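# Convergence Limits of Power Series Optimal Regulators with Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input limits can be built into a nonlinear optimal regulator through an input penalty that passes the value gradient through a hyperbolic tangent. The gradient is then computed as a Taylor series. This paper asks how far into saturation that series can converge. The linearization is assumed stabilizable and the quadratic state weight positive definite. For every control affine system with meromorphic (for example polynomial) dynamics and state cost, the series diverges wherever the linear quadratic regulator (LQR) demands more than $\Gamma(1/4)^4/(4\pi^2)=4.3768\ldots$ times an input limit. This constant cannot be lowered, even for stable single-input linear plants with quadratic state cost. For single-input linear plants of order $n$ with quadratic state cost, the series converges at every state from which the LQR never uses more than a fraction $c/\sqrt{n\log(n+1)}$ of the limit, and it may diverge when the fraction is $C/\sqrt n$. Finally, when such a plant is stable, an explicit reweighting of the same coefficients converges geometrically at every state.

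## 1 Introduction

The infinite horizon optimal regulator of a nonlinear system is determined by the Hamilton-Jacobi-Bellman (HJB) equation. A classical way to solve it is to expand the value function about the equilibrium. Al'brekht (1961) introduced this method, and Lukes (1969) proved local convergence for analytic data. Later work obtained local error estimates in infinite dimensions (Breiten et al., 2019) and algorithms for very large models (Corbin and Kramer, 2026). For scalar systems with a quadratic input penalty, the radius of convergence can be read from a closed form solution (Elias et al., 2026).

A second line of work enforces input limits by a nonquadratic penalty (Lyshevski, 1998; Abu-Khalaf and Lewis, 2005). Sadegh and Almubarak (2020) combined the two. They computed the series recursively for such penalties, described its region of convergence (ROC) by directional radii, and applied the resulting $\tanh$ controllers to a flight control problem. Their radii are estimated numerically from the computed coefficients. One would like to know beforehand whether the ROC can contain the states for which the penalty was introduced, namely those where the LQR far exceeds the limit. We know of no earlier treatment of this question.

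In this paper, we show that $\tanh$ imposes a sharp barrier that is the same for all plants with meromorphic data. The barrier comes from Landau's theorem on functions that omit two values. Value distribution theory has been used in linear simultaneous stabilization (Blondel et al., 1994; Bergweiler and Eremenko, 2011); here it enters through the HJB equation. For single-input linear plants with quadratic state cost, we also determine the guaranteed size of the ROC up to a factor of order $\sqrt{\log n}$, and we sum the series globally when the plant is stable.

Section 2 states the problem. Section 3 derives the barrier and Section 4 proves its sharpness. Section 5 treats the guaranteed region and Section 6 the summation. Examples and conclusions follow in Sections 7 and 8. The Lemmas and the Proposition are proved in Appendices A-D.

## 2 Optimal Control Problem Statement

Consider the system and cost
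$$\dot x=f(x)+g(x)u,\qquad \int_0^\infty\Big(Q(x)+\sum_{i=1}^m c_i\int_0^{u_i}\phi^{-1}(s)\,ds\Big)dt,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $c_i>0$. Each input is measured in units of its limit, and $c_1=1$ when $m=1$. We assume the following throughout.

**A$_1$** The functions $f,g,Q$ are real analytic at the origin, $f(0)=0$, and $Q(x)=\frac12x^TQ_1x+O(\|x\|^3)$ with $Q_1>0$. The pair $A=\frac{\partial f}{\partial x}(0)$, $B=g(0)$ is stabilizable.

**A$_2$** The entries of $f,g,Q$ are quotients of entire functions on $\mathbb C^n$, with denominators that are nonzero at the origin.

**A$_3$** The function $\phi$ is an odd analytic bijection from $\mathbb R$ onto $(-1,1)$, with $\phi'>0$ and $\phi'(0)=1$. Its derivative extends meromorphically to $\mathbb C$.

**Remark.** Assumption A$_2$ covers polynomial, rational and trigonometric models. Some global assumption is needed for a barrier, since $\dot x=u$, $Q=\log\cosh x$ and $\phi=\tanh$ give the value function $x^2/2$.

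Let $\Psi(v)=\int_0^v\phi$ and let $g_i$ be the columns of $g$. By Lukes (1969), the local value function $V$ is analytic near the origin and
$$V_x^Tf+Q=\sum_i c_i\Psi(v_i),\qquad v_i=g_i^TV_x/c_i,\qquad u_i^*=-\phi(v_i).\tag{2}$$
The graph of $V_x$ is the local stable manifold of the Hamiltonian system. Hence any state and costate solution $(x,p)$ that stays sufficiently small for $t\ge0$ satisfies $p(0)=V_x(x(0))$.

Following Sadegh and Almubarak (2020), write
$$V_x(x)=\sum_{k\ge1}P_kx^k,\qquad r(\xi)=\Big(\limsup_{k\to\infty}\|P_k\xi^k\|^{1/k}\Big)^{-1},\tag{3}$$
where $x^k$ lists the monomials of degree $k$. Thus $r(\xi)$ is the radius of convergence of $z\mapsto V_x(z\xi)$, and we set ROC $=\{x\in\mathbb R^n:r(x)>1\}$. The LQR gain is $K=\operatorname{diag}(c_i)^{-1}B^TP_1$, with rows $K_i$, and $F_c=A-BK$.

We write $\mathbb D$ for the unit disc, $\hat a$ for the Fourier transform and $\check a(t)=a(-t)$. The spaces $C_b$ and $C_0$ consist of the continuous functions on $[0,\infty)$ that are bounded and that tend to zero, respectively.

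## 3 The Saturation Barrier

Let $D_\phi$ be the complex plane with the poles of $\phi'$ removed. If there is a pole, there are at least two, so there is a unique universal covering map $M_\phi:\mathbb D\to D_\phi$ with $M_\phi(0)=0$ and $M_\phi'(0)>0$. By uniqueness, it is odd and has real coefficients. Put $\Lambda_\phi=M_\phi'(0)$, and put $\Lambda_\phi=\infty$ if there are no poles.

The next Proposition is a case of the classical Landau-Carathéodory theorem.

**Proposition 3.1.** *If $v$ maps $|z|<r$ holomorphically into $D_\phi$ and $v(0)=0$, then $r|v'(0)|\le\Lambda_\phi$. Moreover, $U=\tanh\circ M_{\tanh}$ is a universal covering map of $\mathbb C\setminus\{\pm1\}$, and*
$$\Lambda_{\tanh}=\Lambda:=\frac{\Gamma(1/4)^4}{4\pi^2}.$$

**Theorem 3.2.** *Assume A$_1$-A$_3$.*

*(i) Let $\phi=\tanh$. For every $\xi$ and $i$, the function $u_i^*(z\xi)$ is holomorphic and omits $\pm1$ on $|z|<r(\xi)$. If $K_i\xi\neq0$, then*
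$$r(\xi)\le\Lambda/|K_i\xi|.$$
*In particular, the series (3) diverges wherever $\max_i|K_ix|>\Lambda$.*

*(ii) For general $\phi$, if $m=1$, the functions $f,g,Q$ are entire and $K\xi\ne0$, then $r(\xi)\le\Lambda_\phi/|K\xi|$.*

*Proof.* Restrict to $x=z\xi$ with $|z|<r(\xi)$. On this disc, the $v_i$ and $\Theta=V_x^Tf+Q$ are meromorphic functions of $z$.

(i) Differentiating (2) near zero and continuing analytically gives
$$\Theta'=\sum_i c_i\frac{(\cosh v_i)'}{\cosh v_i}$$
away from the poles of the $v_i$. Suppose that some $\cosh v_i$ vanishes at a point where all $v_j$ are finite. Since all $c_j$ are positive, the right side has a positive residue there. The derivative of a meromorphic function has zero residues, so this cannot happen.

Near a pole, $v_i$ would take every sufficiently large value, including zeros of $\cosh$. Hence $v_i$ has no poles either. It therefore maps the disc into $D_{\tanh}$, on which $\tanh$ is holomorphic and omits $\pm1$. Since $v_i'(0)=K_i\xi$, Proposition 3.1 gives the bound.

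(ii) Now $v$ and $\Theta$ are holomorphic, $v$ is nonconstant, and $(\Theta'/v')'=\phi'(v)v'$. Suppose that $v$ takes, with multiplicity $j$, a value at which $\phi'$ has a pole of order $d$. If $d=1$, the right side has a nonzero residue, which is impossible. If $d\ge2$, the right side has a pole of order $j(d-1)+1>j$, while the left side has a pole of order at most $j$. Thus $v$ maps into $D_\phi$, and Proposition 3.1 applies. ∎

## 4 Sharpness for Linear Plants

A *linear problem* will mean (1) with $m=1$, $f=Ax$, $g=B$ and $Q=\frac12x^TQ_1x$. Its Hamiltonian system is
$$\dot x=Ax+Bu,\qquad \dot p=-Q_1x-A^Tp,\tag{4}$$
with $u=-\phi(B^Tp)$.

### 4.1 Integral Formulation

Let $A$ be Hurwitz and let $A^TP_o+P_oA+Q_1=0$. The *data* of the problem and of a direction $\xi$ are
$$h(t)=B^TP_oe^{A|t|}B,\qquad b(t)=B^TP_oe^{At}\xi .$$
Put $(Hu)(t)=\int_0^\infty h(t-s)u(s)\,ds$ for $t\ge0$. For bounded $u$ and $x(0)=z\xi$, variation of constants shows that the bounded solution of (4) satisfies
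$$B^Tp=zb+Hu,\qquad p(0)=zP_o\xi+\int_0^\infty e^{A^Ts}P_oBu(s)\,ds.\tag{5}$$
The equation for $v=B^Tp$ is therefore
$$v=zb-H\phi(v).\tag{6}$$

**Lemma 4.1.** *Let $\gamma$ and $b$ be real linear combinations of $e^{-\mu_1t},\dots,e^{-\mu_nt}$ on $t\geq0$, where $\mu_l>0$, and extend $\gamma$ by zero. For the plant $\dot x_l=-\mu_lx_l+u$, there are $Q_1>0$ and $\xi$ with data $(h,b)$, where $h$ is arbitrarily close to $\check\gamma*\gamma$ in $L^1\cap L^2$. Connecting plants in parallel and adding their state costs adds their data.*

**Lemma 4.2.** *For all large $L$ there are signs $e_1,\dots,e_L\in\{\pm1\}$, extended by zero to other indices, such that each of*
$$\sup_\theta\Big|\sum_je_je^{ij\theta}\Big|,\qquad \max_{l\ne0}\Big|\sum_je_je_{j+l}\Big|,\qquad \max_l\Big|\sum_je_je_{l-j}\Big|$$
*is at most $L^{3/5}$.*

### 4.2 Approaching the Barrier

To approach the barrier, the solution of (6) at $t=0$ must imitate $M_\phi$ on a complex disc. We borrow the idea of pulse compression from radar. A long train of weak pulses passes through $\phi$, and a matched kernel adds the results coherently near $t=0$. The kernel has small $L^2$ gain, so (6) can still be solved by contraction.

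**Theorem 4.3.** *Suppose that $\phi$ satisfies A$_3$ and that all its odd Taylor coefficients are nonzero, as they are for $\tanh$. For every $\lambda<\Lambda_\phi$ there are $n$ and $Q_1>0$ such that the ROC of the linear problem with plant*
$$\dot x_l=-l\,x_l+u,\qquad l=1,\dots,n,\tag{7}$$
*contains a nonempty open set on which $Kx>\lambda$.*

*Proof.* Choose an odd function $M$ with real coefficients, holomorphic near $\overline{\mathbb D}$, with values in $D_\phi$ and $M'(0)>\lambda$. One can take $M_\phi(\theta z)$ with $\theta<1$ close to one, or a linear function if $D_\phi=\mathbb C$. Fix $\delta>0$ such that $M'(0)-5\delta>\lambda$ and the closed $5\delta$-neighborhood of $M(\overline{\mathbb D})$ lies in $D_\phi$. Below, $|z|\le1$, and constants $C$ are independent of $z$ and $L$.

*1. One pulse.* For real continuous $\psi$ with compact support in $(0,\infty)$, let
$$E_\psi(\zeta)=\int_0^\infty\psi(s)\phi(\delta\zeta e^{-s})\,ds.$$
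These functions are dense in the space of odd functions of the disc algebra with real coefficients. The argument is of the kind used for neural networks (Leshno et al., 1993). If a continuous functional $\mathcal L$ annihilates them and $\phi_j$ are the Taylor coefficients of $\phi$, then
$$\sum_j\phi_j\delta^je^{-js}\mathcal L(\zeta^j)=0\qquad(s>0).$$
Hence $\mathcal L$ vanishes on all odd monomials, and $\mathcal L=0$.

Choose $\psi$ with $|E_\psi+M|<\delta/2$ on $\overline{\mathbb D}$. For $\beta_0(t)=\delta e^{-|t|}$ and $t\ge0$, we have $(\check\psi*\phi(z\beta_0))(t)=E_\psi(ze^{-t})$. Approximate $\beta_0$ uniformly by a continuous $\beta$ of compact support with $|\beta|\le\delta$. Insert a continuous approximate identity $\chi$ with compact support in $(0,\infty)$. We can thus arrange
$$|(\check\psi*\chi*\phi(z\beta))(t)+M(ze^{-t})|\le\delta\qquad(t\ge0).\tag{8}$$

*2. The pulse train.* Choose $T$ so that $\beta$ is supported in $(-T/2,T/2)$. Let $\nu$ be the measure with mass $e_j$ at $jT$, with the signs of Lemma 4.2. Define
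$$b=\nu*\beta,\qquad \gamma=L^{-1/6}\chi+L^{-5/6}\nu*\psi,\qquad h=\check\gamma*\gamma.$$
Since $|\hat\nu|\le L^{3/5}$, we have $|\hat\gamma|\le L^{-1/6}(|\hat\chi|+|\hat\psi|)$. Therefore $\|\hat h\|_\infty+\|h\|_2\le CL^{-1/3}$.

The pulses have disjoint supports and $\phi$ is odd, so $\phi(zb)=\nu*\phi(z\beta)$. Thus $h*\phi(zb)$ is the convolution of $\phi(z\beta)$ with
$$L^{-1}\check\nu*\nu*\check\psi*\chi+L^{-1}\nu*\nu*\check\chi*\psi+L^{-1/3}\nu*\check\chi*\chi+L^{-5/3}\check\nu*\nu*\nu*\check\psi*\psi .$$
Each resulting term is a combination of translates, by multiples of $T$, of one bounded function whose compact support is independent of $L$. In the first term, the untranslated copy has coefficient one. All other coefficients in the first three terms are at most $L^{-1/3}$ in modulus. By Parseval's identity, those of the last term are at most $L^{-5/3}L^{3/5}L=L^{-1/15}$. Consequently, uniformly in $t$ and $z$,
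$$h*\phi(zb)=\check\psi*\chi*\phi(z\beta)+O(L^{-1/15}).\tag{9}$$

*3. Realization.* The functions $e^t\gamma(t)$ and $e^tb(t)$ are continuous in the variable $e^{-t}\in[0,1]$. By the Weierstrass theorem, $\gamma$ and $b$ can be approximated within $\varepsilon e^{-t}$ by combinations of $e^{-t},\dots,e^{-nt}$. Take $L$ large and then $\varepsilon$ small. Lemma 4.1 and (8)-(9) give a problem (7) and a direction $\xi$ whose data, again denoted $(h,b)$, satisfy
$$\begin{gathered}\|b\|_\infty<2\delta,\qquad \|b\|_2<CL^{1/2},\qquad \|\hat h\|_\infty+\|h\|_2<CL^{-1/3},\\ \sup_{t\geq0,\,|z|\le1}|w_0(t,z)-M(ze^{-t})|<2\delta,\qquad w_0:=-H\phi(zb).\end{gathered}\tag{10}$$
Let $X=L^2\cap C_0$, with the sum of the two norms. Then $\|H\|_{L^2\to X}\le CL^{-1/3}$ and $\|w_0\|_2\le CL^{1/6}$.

*4. Solution of (6).* For $|\zeta|\le1$ and $|v-M(\zeta)|\le5\delta$, define a branch of $\phi$ by integrating along segments:
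$$\phi_\zeta(v)=\int_0^\zeta\phi'(M(s))M'(s)\,ds+\int_{M(\zeta)}^v\phi'(s)\,ds .$$
For $\phi=\tanh$ this is simply $\tanh v$. It is jointly holomorphic, bounded and uniformly Lipschitz in $v$. For small $\zeta$ it equals $\phi$ on $|v|\le2\delta$.

On the ball $\|w\|_X\le\delta$, consider the map
$$w\mapsto-H\big[\phi_{ze^{-t}}(zb+w_0+w)-\phi(zb)\big].$$
It is well defined by (10), and its Lipschitz constant is at most $CL^{-1/3}$. At $w=0$ the bracket is bounded, and it is at most $C|w_0|$ outside a time interval independent of $L$. The image of zero therefore has norm at most $CL^{-1/3}(1+L^{1/6})$.

For large $L$, the map is a contraction of the ball into itself. Its fixed point $w$ is holomorphic in $z\in\mathbb D$, real for real $z$, and zero at $z=0$.

For small real $z$, the function $v=zb+w_0+w$ is a small solution of (6). Hence (5) gives
$$V_x(z\xi)=zP_o\xi-\int_0^\infty e^{A^Ts}P_oB\,\phi_{ze^{-s}}(v(s,z))\,ds.$$
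The right side is holomorphic on $\mathbb D$, so $r(\xi)\ge1$. Also $B^TV_x(z\xi)=v(0,z)$ is within $5\delta$ of $M(z)$. Cauchy's estimate gives $K\xi\ge M'(0)-5\delta>\lambda$.

Conditions (10) persist under small changes of $\xi$, so these conclusions hold on an open set. Multiplying a small ball in this set by a factor slightly below one completes the proof. ∎

## 5 The Guaranteed Region of Convergence

Let $\phi=\tanh$ and consider a linear problem, where $A$ need not be Hurwitz. The largest input used by the LQR from the state $x$ is
$$|x|_K=\sup_{t\ge0}|Ke^{F_ct}x|.$$
The set $|x|_K\le1$ is the maximal output admissible set of Gilbert and Tan (1991). Let $\lambda_n$ be the largest number such that the ROC contains $\{|x|_K<\lambda_n\}$ for every linear problem of order at most $n$.

The first Lemma gives a bound that is independent of the time scales and conditioning of the plant.

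**Lemma 5.1.** *For $\eta\in C_b$, system (4) with $u=-B^Tp+\eta$ and $x(0)=x_0$ has a unique bounded solution, which depends linearly and continuously on $(x_0,\eta)$. Its input is $u=-Ke^{F_ct}x_0+S\eta$, where*
$$\|S\|_{C_b\to C_b}\le\kappa_n:=1+10n+2n\log(2n+1).$$
*If $A$ is Hurwitz, then $S=(I+H)^{-1}$ and $Sb=Ke^{F_ct}\xi$.*

For the opposite bound we stack widely separated time scales, a device familiar from comparisons of peak and RMS gains (Boyd and Doyle, 1987). Each scale uses
$$\gamma_1(t)=2e^{-2t}-e^{-t}\quad(t\ge0),\qquad h_1=\check\gamma_1*\gamma_1=\tfrac13e^{-2|t|}-\tfrac16e^{-|t|}.$$
Note that $\int_0^\infty h_1=0$ and $\|h_1\|_1\le\|\gamma_1\|_1^2=1/4$. Let $H_1$ be the corresponding operator.

**Lemma 5.2.** *There is a real combination $b_1$ of two decaying exponentials with the following property. For $(y,z)$ near zero in $\mathbb C^2$, the equation*
$$\operatorname{artanh}(y+\omega)-\operatorname{artanh}y+H_1(y+\omega)=zb_1\tag{11}$$
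*has a solution $\omega(\cdot\,;y,z)\in C_0\cap L^1$ that is holomorphic in $(y,z)$, real for real $(y,z)$, and zero at the origin. Moreover,*
$$\Phi(y,z):=y+\omega(0;y,z)=y+z\big(y^2+O(|y|^4+|yz|+|z|^2)\big).\tag{12}$$

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all $n\ge1$,*
$$\frac{2}{3\sqrt{1+\kappa_n}}\le\lambda_n\le\frac C{\sqrt n}.$$

*Proof. Lower bound.* Put $N(w)=\operatorname{artanh}w-w$ and $w=-u$. By Lemma 5.1, the Hamiltonian system with $x(0)=z\xi$ becomes
$$w=zKe^{F_ct}\xi-SN(w).\tag{13}$$
For complex $|w|\le\rho<1$, we have $|N'|\le\rho^2/(1-\rho^2)$ and $|N|\le\rho^3/(3-3\rho^2)$. If $\rho<(1+\kappa_n)^{-1/2}$ and $|z|\,|\xi|_K\le2\rho/3$, the right side of (13) is thus a contraction of the ball of radius $\rho$ in $C_b$ into itself. The fixed point and the resulting $p(0)$ are holomorphic in $z$. Since $p(0)=V_x(z\xi)$ for small real $z$, the lower bound follows.

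*Upper bound.* The sequence $\lambda_n$ is nonincreasing, and it is at most $\Lambda$ by Theorem 3.2. It suffices to treat $n=4J+1$ with $J\ge1$.

*1. A scalar recursion.* By (12), there are absolute constants $\alpha\ge1$ and $0<y_*<1/2$ such that $\Phi$ is holomorphic near the triangle $0\le\alpha z/2\le y\le y_*$ and satisfies $\Phi\ge y+zy^2/2$ on it. Define
$$y_0(z)=\tanh\alpha z,\qquad y_j(z)=\Phi(y_{j-1}(z),z).$$
Let $(0,z_1)$ be the maximal interval on which $y_0,\dots,y_J$ stay below $y_*$. On this interval the iterates lie in the triangle, increase with $j$, and are analytic in $z$. By maximality, $y_J(z)\to y_*$ as $z\to z_1$. Also $1/y_j\le1/y_{j-1}-z/4$, so
$$0<\frac1{y_J}\le\frac2{\alpha z}-\frac{Jz}4 .$$
Therefore $z_1\le\sqrt{8/J}$.

*2. An approximate solution.* Put $\omega_j=\omega(\cdot\,;y_{j-1}(z),z)$. By (12), $y_j'(0)=\alpha$ for all $j$. Hence $\omega^{(1)}=\partial_z\omega_j|_{z=0}$ does not depend on $j$, and $\mu=\alpha+\|\omega^{(1)}\|_\infty+1$ is an absolute constant.

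Set $\rho=(1+2\kappa_n)^{-1/2}$, so that (13) has contraction constant $1/2$. Choose $z_0>0$, depending only on $J$, such that $(\mu+1)z_0\le2\rho/3$ and
$$\|\tanh(\alpha ze^{-t})\|_\infty+\sum_{j=1}^J\|\omega_j\|_\infty\le\rho\qquad(|z|\le z_0).$$
For scales $a_1,\dots,a_J>0$, define
$$h=\sum_ja_jh_1(a_jt),\qquad b=\alpha e^{-t}+\sum_jb_1(a_jt),\qquad \tilde w=\tanh(\alpha ze^{-t})+\sum_j\omega_j(a_jt).$$
Then $\tilde w(0,z)=y_J(z)$. We claim that for each $\varepsilon>0$ the scales can be chosen so that
$$\sup_{|z|\le z_0}\|\operatorname{artanh}\tilde w+H\tilde w-zb\|_\infty<\varepsilon,\qquad \big\|\partial_z\tilde w|_{z=0}\big\|_\infty<\mu.\tag{14}$$

Add the stages one at a time. Before the first stage the residual is zero. Let $\tilde w$, $h$ and $H$ now refer to the first $j-1$ stages. Put $y=\tilde w(0)=y_{j-1}$ and $\omega_a(t)=\omega_j(at)$, and let $H_a$ have kernel $ah_1(at)$. By (11), adding stage $j$ at scale $a$ changes the residual by
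$$O(|\omega_a|\,|\tilde w-y|)+H\omega_a+H_a(\tilde w-y).$$
Each term tends to zero uniformly in $t$ as $a\to\infty$:

- For the first, $\omega_j\in C_0$, while $\tilde w-y$ is continuous and vanishes at $t=0$.
- The second is at most $\|h\|_\infty\|\omega_j\|_1/a$.
- For the third, $\tilde w-y$ extended by zero is bounded and uniformly continuous on $\mathbb R$, and $h_1$ has integral zero.

The convergence is uniform for $|z|\le z_0$, because $\tilde w$ and $\omega_j$ range over compact subsets of $C_0$ and $C_0\cap L^1$. Finally, the upper limit of the new derivative norm in (14) is at most the larger of the old norm and $\alpha+\|\omega^{(1)}\|_\infty$. This proves the claim.

*3. Comparison with the optimal control.* By Lemma 4.1, (14) also holds for the data of a stable linear problem of order at most $4J+1$ and a direction $\xi$. Applying $S$ to the residual gives
$$\|\tilde w+SN(\tilde w)-zSb\|_\infty\le\kappa_n\varepsilon\qquad(|z|\le z_0).$$
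Cauchy's estimate yields $|\xi|_K=\|Sb\|_\infty\le\mu+\kappa_n\varepsilon/z_0$, which is at most $\mu+1$ for small $\varepsilon$. The solution of (13) then satisfies $\|w-\tilde w\|_\infty\le2\kappa_n\varepsilon$. Thus, as $\varepsilon\to0$, the functions $-u^*(z\xi)$ of these problems converge to $y_J(z)$ near zero.

Put $R=\lambda_n/(\mu+1)$. By the definition of $\lambda_n$ and Theorem 3.2, all these functions are holomorphic and omit $\pm1$ on $|z|<R$. Choose an absolute $\theta\in(0,1)$ such that $|U|\le y_*/2$ on $|z|\le\theta$. Lifting through $U$ and applying the Schwarz lemma bounds the functions by $y_*/2$ on $|z|<\theta R$. By Vitali's theorem, $y_J$ extends to this disc with the same bound. Step 1 now forces $\theta R\le z_1\le\sqrt{8/J}$, which proves the upper bound. ∎

For plants of high order, the series can therefore diverge at a state from which the LQR never uses more than an arbitrarily small part of the input range.

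## 6 Summation Beyond the Barrier

For stable linear problems, the coefficients $P_k$ still determine the optimal control everywhere. We use the classical method of conformal re-expansion, which Zhu et al. (2026) recently applied to Carleman linearization. It requires an explicit domain of holomorphy, which we obtain by a monotonicity argument in the manner of Minty (1962).

**Theorem 6.1.** *Consider a linear problem with $\phi=\tanh$, $A$ Hurwitz and $B\ne0$. Put $\ell(x)=(B^TP_oB\;x^TP_ox)^{1/2}$. The gradient of the value function extends holomorphically to the tube $\{x+iy:x,y\in\mathbb R^n,\ \ell(y)<\pi/4\}$.*

*Define $d_{jk}$ by $(\operatorname{artanh}s)^k=\sum_jd_{jk}s^j$. For every real $x\ne0$, with $\ell=\ell(x)$,*
$$\Big\|V_x(x)-\sum_{k=1}^{\bar k}\Big(\ell^{-k}\sum_{j=k}^{\bar k}d_{jk}\tanh^j\ell\Big)P_kx^k\Big\|\le C\,\frac{\tanh^{\bar k+1}\ell}{1-\tanh\ell},$$
*where $C$ does not depend on $x$ or $\bar k$.*

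*Proof.* Let $G$ be causal convolution with $Q_1^{1/2}e^{At}B$ on complex $L^2(0,\infty)$. In terms of $\zeta(t)=Q_1^{1/2}x(t)$, the Hamiltonian system reads
$$\mathcal F(\zeta):=\zeta+G\tanh(G^*\zeta)=Q_1^{1/2}e^{At}x(0).$$
With $\tau=(B^TP_oB)^{1/2}$, the Cauchy-Schwarz inequality gives $\|G^*\zeta\|_\infty\le\tau\|\zeta\|_2$. On the strip $|\operatorname{Im}v|<\pi/4$, we have $\operatorname{Re}\cosh^2v\ge1/2$. Hence $\mathcal F$ is holomorphic on the convex tube $\mathcal T=\{\tau\|\operatorname{Im}\zeta\|_2<\pi/4\}$, and there
$$\operatorname{Re}\langle\mathcal F'(\zeta)w,w\rangle\ge\|w\|_2^2 .$$
It follows that $\mathcal F'$ is invertible and that $\|\mathcal F\zeta_1-\mathcal F\zeta_2\|_2\ge\|\zeta_1-\zeta_2\|_2$. Taking $\zeta_2=\bar\zeta_1$ gives $\|\operatorname{Im}\mathcal F\zeta\|_2\ge\|\operatorname{Im}\zeta\|_2$.

The set $\mathcal F(\mathcal T)\cap\mathcal T$ contains zero and is open by the inverse function theorem. It is closed in $\mathcal T$ by the last two inequalities. Thus $\mathcal F^{-1}$ is holomorphic on all of $\mathcal T$.

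Consequently $p(0)=\int_0^\infty e^{A^Tt}Q_1^{1/2}\zeta\,dt$ is a holomorphic function of $x(0)$ on the stated tube, and $\|p(0)\|\le C\|x(0)\|$. For real $x(0)$, convexity of the problem shows that this extremal is optimal and that $p(0)$ is a subgradient of the value function. Being continuous in $x(0)$, it is the gradient.

Since $\operatorname{artanh}$ maps $\mathbb D$ onto the strip above, the function
$$s\mapsto V_x(\ell^{-1}\operatorname{artanh}(s)\,x)=\sum_js^j\sum_{k\le j}d_{jk}\ell^{-k}P_kx^k$$
is holomorphic on $\mathbb D$. It is bounded by $C|\operatorname{artanh}s|$, uniformly in $x$. The circular means of $|\operatorname{artanh}s|$ are bounded, so the Taylor coefficients are bounded. Evaluating at $s=\tanh\ell$ completes the proof. ∎

## 7 Examples

### 7.1 Integrator

For $\dot x=u$, $Q=x^2/2$ and $\phi=\tanh$, we have $K=1$ and $\cosh V_x=e^{x^2/2}$. Hence
$$V_{xx}=\big(x^2/(1-e^{-x^2})\big)^{1/2}.$$
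The value function is analytic on the whole real line, but its radius of convergence is $\sqrt{2\pi}=2.5066\ldots$, set by the singularities at $x^2=\pm2\pi i$.

### 7.2 Constrained F-8 Flight Control System

Sadegh and Almubarak (2020) use a polynomial control affine F-8 model with $\tanh$ saturation at $0.2$ rad. With their reported linear gain, Theorem 3.2 confines the ROC, up to rounding, to the slab
$$|0.053x_1-0.5x_2-0.521x_3|\le0.2\Lambda\approx0.875.$$
No higher order coefficient is needed for this bound. It remains valid after any change to the nonlinear polynomial terms of the model.

### 7.3 Other Saturation Functions

Theorems 3.2(ii) and 4.3 give the exact supremum of $|Kx|$ over the ROCs of all single-input problems with entire data. For the functions below, linear problems alone give the same supremum.

| $\phi(v)$ | Poles of $\phi'$ | $\Lambda_\phi$ |
|---|---|---|
| $\frac2\pi\arctan\frac{\pi v}2$ | $\pm2i/\pi$ | $2\Lambda/\pi=2.7864\ldots$ |
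| $\tanh v$ | $i\pi(\mathbb Z+\frac12)$ | $\Lambda=4.3768\ldots$ |
| $\operatorname{erf}(\sqrt\pi\,v/2)$ | none | $\infty$ |

These functions have the same limits and the same slope at zero, yet the last one imposes no plant-independent barrier.

## 8 Conclusion

For meromorphic data, the $\tanh$ penalty confines the convergence of the value gradient series to states where the LQR demand is at most $\Lambda$ times the input limit. Stable linear plants already show that $\Lambda$ is optimal. For single-input linear problems, the guaranteed region is $n^{-1/2+o(1)}$ times the maximal output admissible set. When the plant is also stable, reweighting the computed coefficients restores convergence everywhere.

Three questions remain open. The bounds of Theorem 5.3 differ by a factor of order $\sqrt{\log n}$. Theorem 4.3 does not estimate the order needed to approach the barrier. Theorem 6.1 does not cover unstable or nonlinear plants.

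## Appendix A: Proof of Proposition 3.1

Lift $v(rz)$ through $M_\phi$ to a self-map of $\mathbb D$ fixing zero. The Schwarz lemma gives the inequality.

The identity $\tanh v=(e^{2v}-1)/(e^{2v}+1)$ shows that $\tanh:D_{\tanh}\to\mathbb C\setminus\{\pm1\}$ is a covering map. Hence $U$ is the normalized universal covering map and $\Lambda_{\tanh}=U'(0)$. In terms of the modular lambda function $\mathsf m$,
$$U(z)=1-2\,\mathsf m\Big(i\frac{1+z}{1-z}\Big).$$
The classical formulas $\mathsf m(i)=\frac12$, $\mathsf m'=i\pi\mathsf m(1-\mathsf m)\vartheta_3^4$ and $\vartheta_3(i)^4=\Gamma(1/4)^4/(4\pi^3)$ give $U'(0)=\pi\vartheta_3(i)^4=\Lambda$. ∎

## Appendix B: Proofs of Lemmas 4.1 and 4.2

Write $\gamma=\sum_l q_le^{-\mu_lt}$ and take $Q_1=qq^T+\varepsilon I$. Then
$$h=\check\gamma*\gamma+\varepsilon\sum_l\frac{e^{-\mu_l|t|}}{2\mu_l},\qquad (B^TP_o)_l=q_l\sum_j\frac{q_j}{\mu_j+\mu_l}+\frac\varepsilon{2\mu_l}.$$
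For all but finitely many $\varepsilon>0$, every $(B^TP_o)_l$ is nonzero. We can then choose $\xi$ to match the coefficients of $b$. For a parallel connection, $P_o$ is block diagonal, so the data add. ∎

For Lemma 4.2 we use the standard random sign argument (Salem and Zygmund, 1954; Moon and Moser, 1968). Choose the signs independently and uniformly. For fixed $l\ne0$, the nonzero products $e_je_{j+l}$ are independent signs, because the pairs $\{j,j+l\}$ form a forest. The sum $\sum_j e_je_{l-j}$ is twice a sum of independent signs, plus zero or one.

Apply Hoeffding's inequality to these centered sums, and to the real and imaginary parts of $\sum_j e_je^{ij\theta}$ at $L^2$ equally spaced points. Each of these $O(L^2)$ quantities exceeds $L^{3/5}/4$ in modulus with probability at most $2\exp(-L^{1/5}/128)$. For large $L$, some choice of signs avoids all these events. The trigonometric sum has derivative at most $L^2$, so passing from the grid to all $\theta$ adds at most $\pi$. ∎

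## Appendix C: Proof of Lemma 5.1

Put $p=P_1x+q$ and $e=\eta-B^Tq$. The Riccati equation turns (4) into
$$\dot x=F_cx+Be,\qquad \dot q=-F_c^Tq-K^T\eta,\qquad u=-Kx+e.$$
The only bounded $q$ is $q(t)=\int_0^\infty e^{F_c^Ts}K^T\eta(t+s)\,ds$. This proves existence, uniqueness and continuous dependence. When $A$ is Hurwitz, (5) shows that the same problem with $x_0=\xi$ reads $(I+H)u=\eta-b$. This gives the last assertion.

Let $\sigma$ be the measure with a unit atom at zero and density $\sigma(\tau)=-Ke^{F_c\tau}B$ on $\tau>0$. Then
$$(S\eta)(t)=\int_{[0,t]}\int_{[0,\infty)}\eta(t-\tau+s)\,\sigma(ds)\,\sigma(d\tau).$$
Let $\sigma^t$ be the restriction of $\sigma$ to $(t,\infty)$, and extend $\eta$ by zero. The formula becomes
$$(S\eta)(t)=\int_{[-t,\infty)}\eta(t+s)\,(\sigma*\check\sigma-\sigma*\check\sigma^t)(ds).\tag{15}$$
We use three published facts.

(a) The return difference inequality gives $\|\hat\sigma\|_\infty\le1$ (Kalman, 1964).

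(b) A rational function of degree at most $n$, bounded by one on a circle or line, maps it to a curve of length at most $2\pi n$ (Spijker, 1991). By Fourier inversion, $|\tau\sigma(\tau)|\le n$.

(c) The $L^1$ norm of a stable scalar impulse response is at most twice the sum of its Hankel singular values (Glover et al., 1988).

Suppose that the density of a finite measure $\nu$ on an open right half-line is a translated stable impulse response of order at most $n$. Its Hankel operator is, up to reflection and translation, a compression of convolution by $\nu$. By (c), this density has $L^1$ norm at most $2n\|\hat\nu\|_\infty$.

The measure $\sigma*\check\sigma$ has a unit atom and an even density of the form $Ke^{F_c|s|}B'$, for some vector $B'$. Its total variation is thus at most $1+4n$. The measure $\sigma*\check\sigma^t$ has no atoms, and its density on $s>-t$ has the form $Ke^{F_c(s+t)}B''$. Hence (15) gives
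$$\|S\|\le1+4n+2n\sup_t\|\widehat{\sigma^t}\|_\infty .$$

For $t>0$, let $\chi$ be the trapezoid that equals one on $[-t,t]$ and vanishes for $|\tau|\geq t+t/n$. With $a=t+t/(2n)$ and $a'=t/(2n)$,
$$|\hat\chi(\omega)|\le2\min(a,1/|\omega|)\,\min\big(1,1/(a'|\omega|)\big).$$
Therefore $\frac1{2\pi}\|\hat\chi\|_1\le\frac2\pi(2+\log(2n+1))$. Also $\|\chi\sigma^t\|_1\le1/2$ by (b). Since $\sigma^t=\sigma-\chi\sigma+\chi\sigma^t$,
$$\|\widehat{\sigma^t}\|_\infty\le\tfrac32+\tfrac2\pi\big(2+\log(2n+1)\big)\le3+\log(2n+1).$$
For $t=0$, the left side is at most two. Thus $\|S\|\le\kappa_n$. ∎

## Appendix D: Proof of Lemma 5.2

We have $(H_11)(t)=-\int_t^\infty h_1$, which lies in $C_0\cap L^1$. On this Banach algebra, and on $C_b$, the operator $H_1$ has norm at most $1/4$. For any choice of $b_1$, the implicit function theorem gives a unique small holomorphic solution of (11). By uniqueness it is odd in $(y,z)$ and real for real $(y,z)$. Also $\|\partial_y\omega(\cdot\,;0,0)\|_\infty\le1/3$.

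Put $W=y+\omega$ and extend $\omega$ by zero. Then $(H_1W)'=yh_1+h_1'*\omega$, and
$$\int_0^\infty W\,(H_1W)'\,dt=y^2\int_0^\infty h_1+y\int_0^\infty\omega h_1-y\,(h_1*\omega)(0)+\int_0^\infty\omega\,(h_1'*\omega)=0.$$
Indeed, the first term vanishes, the next two cancel, and the last vanishes because $h_1'$ is odd. Differentiating (11) in $t$, multiplying by $W$ and integrating therefore gives
$$\frac12\log\frac{1-\Phi^2}{1-y^2}=z\int_0^\infty Wb_1'\,dt.\tag{16}$$
At $z=0$, this implies $\Phi(y,0)=\pm y$. The bound on $\partial_y\omega$ selects the plus sign. Differentiating (16) in $z$ gives
$$\partial_z\Phi(y,0)=-\frac{1-y^2}{y}\int_0^\infty W(t;y,0)\,b_1'(t)\,dt.$$

The expansion $W(\cdot\,;y,0)=yW_1+y^3W_3+O(y^5)$ does not depend on $b_1$, and
$$(I+H_1)W_1=1,\qquad (I+H_1)W_3=(1-W_1^3)/3 .$$
If $W_3$ were a multiple of $W_1$, then $W_1$ would be a nonzero constant. This would make $H_11$ constant, which it is not. Hence $W_1$ and $W_3$ are linearly independent bounded functions.

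By the Weierstrass theorem, the vectors $\big(\int W_1e^{-lt}dt,\int W_3e^{-lt}dt\big)$, $l=1,2,\dots$, span $\mathbb R^2$. Two exponentials therefore suffice to arrange $\int W_1b_1'=0$ and $\int W_3b_1'=-1$. Then $\partial_z\Phi(y,0)=y^2+O(y^4)$. Since $(\Phi-y)/z$ is holomorphic and even in $(y,z)$, (12) follows. ∎
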